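\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Ag}{Ag}

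\title{Two-Round Perfectly Secure Message Transmission\\ with Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Perfectly Secure Message Transmission (PSMT), Alice sends a secret to Bob over $n$ two-way channels, $t$ of which are read and rewritten by an adversary Eve. Bob must never make an error, and Eve must learn nothing. For two rounds and $n=2t+1$, Spini and Z\'emor showed that a one-bit secret can be sent with $O(n^2\log n)$ bits of communication, and asked whether this is optimal.

We show that it is not. We give a two-round protocol for $n=2t+1$ that sends an $\ell$-bit secret with $O(n\ell+n^{5/3}\log^{10/3}n)$ bits in the worst case. In particular, the optimal transmission rate $O(n)$ is reached for secrets of $O(n^{2/3}\log^{10/3}n)$ bits, instead of $O(n\log n)$. The improvement concerns communication only: Alice's computation is not polynomial-time. We also prove that $\Omega(n^2)$ bits are necessary whenever the contents of any $t+1$ channels in the first round are independent, as they are in the protocol of Spini and Z\'emor.
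\end{abstract}

\textbf{Keywords}: Perfectly Secure Message Transmission, Communication Complexity

\section{Introduction}\label{sec:intro}

Perfectly Secure Message Transmission (PSMT) goes back to Dolev, Dwork, Waarts and Yung~\cite{Dolev}. Alice and Bob share no key, but are linked by $n$ parallel channels. An adversary Eve, whose computing power is unlimited, has taken over $t$ of the channels, and the two parties do not know which. Alice has to send a secret \emph{privately}, meaning that Eve's view is independent of it, and \emph{reliably}, meaning that Bob recovers it with probability one.

One round suffices exactly when $n\geq 3t+1$, and with two or more rounds the condition becomes $n\geq 2t+1$~\cite{Dolev}. We consider the extreme case of two rounds and $n=2t+1$. There are two usual measures of cost. The \emph{communication complexity} is the number of bits sent, over all channels and in both rounds, for a secret of one bit. The \emph{transmission rate} is the number of bits sent per bit of a longer secret.

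The transmission rate is well understood. It is at least $\Omega(n)$~\cite{Srinathan}. After the first polynomial protocol by Sayeed and Abu-Amara~\cite{Sayeed}, the rate $O(n)$ was reached by Agarwal, Cramer and de Haan~\cite{Agarwal} with exponential computation, and then by Kurosawa and Suzuki~\cite{KS} in polynomial time. Spini and Z\'emor~\cite{SZ,SZ2} obtained the rate $5n+o(n)$. Resch and Yuan~\cite{RY} lowered it to $(2+o(1))n$ as the length of the secret tends to infinity.

Less is known about short secrets. Spini and Z\'emor reduced the communication complexity from $O(n^3\log n)$ to $O(n^2\log n)$, and reached the rate $O(n)$ with a secret of $O(n\log n)$ bits. To our knowledge these bounds have not been improved since, even with unlimited computation. They left the optimality of $O(n^2\log n)$ as an open problem, and considered a bound below $n^2$ unlikely unless a very different method were used.

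We give a two-round protocol, perfectly private and perfectly reliable, that sends an $\ell$-bit secret with
\[
O\left(n\ell+n^{5/3}\log^{10/3}n\right)
\]
bits in every execution (Theorem~\ref{thm:main}). The communication complexity is therefore subquadratic, and the rate $O(n)$ is attained by secrets much shorter than $n$ bits. Unlike the protocol of~\cite{SZ}, ours is not computationally efficient: Alice runs exhaustive searches and solves linear systems of exponential size.

We also confirm that a change of method was needed. In~\cite{SZ}, Bob opens the protocol with independent random codewords of an MDS code of dimension $t+1$, so that the contents of any $t+1$ channels are independent. We prove that every two-round protocol with this independence property sends at least $n(t/4-1)$ bits, whatever the computing power of the parties (Theorem~\ref{thm:lower}).

Several of our tools come from robust secret sharing. Letting shares authenticate one another is due to Rabin and Ben-Or~\cite{RB}. It was done along sparse graphs by Bishop, Pastro, Rajaraman and Wichs~\cite{BPRW} and by Hemenway and Ostrovsky~\cite{HO}. Algebraic manipulation detection (AMD) codes are due to Cramer et al.~\cite{AMD}, and are used in~\cite{CDDFS} to select a secret from a list. All these techniques have a positive probability of failure. What we add is a way to make that probability exactly independent of Eve's behaviour, and then to cancel its effect.

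\section{Protocol Overview}\label{sec:overview}

Bob speaks first and tries to convey some random data $v$ to Alice, without revealing anything about it to Eve. We arrange that Alice ends up in one of three situations, and knows which:
\begin{itemize}
\item she has $v$, with certainty;
\item she only has a list, of size roughly $2^{n^{2/3}}$, that is certain to contain $v$;
\item she has nothing.
\end{itemize}
The second situation is rare, and the third has probability $2^{-\Omega(n\log n)}$. The three probabilities are \emph{the same for every attack}.

Alice replies in public with a label and a masked secret. The label tells Bob how to compute the mask. In the two rare situations, Alice chooses a label for which she is sure that Bob's mask is zero, so she sends the secret in the clear. This is reliable. It becomes private because she also uses those labels from time to time in the first situation, where she knows the mask and can wait for it to be non-zero. With the right frequencies, the mask is exactly uniform given everything that Eve sees.

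Alice needs such a label even when she has nothing. For this purpose Bob puts a random \emph{tag} from $\{0,\ldots,n\}$ on each channel, and the mask attached to a value $a$ is zero unless $a$ is the tag of a majority of the channels. Some value is missing from the $n$ tags that Alice receives, and it cannot have been in the majority. A majority is exponentially unlikely, which is why the third situation has to be so rare.

Most of the work goes into producing the list. Bob shares his data with a Reed--Solomon code, and each channel authenticates about $n^{1/3}$ others, using about $n^{1/3}$ bits for each. There is a danger here: by altering a key, Eve can make the result of a test depend on a share that she has not seen. Alice therefore only tests linear combinations that are blinded by a fresh random codeword. A logarithmic number of combinations, chosen one after another, turns out to be enough.

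\smallskip

Section~\ref{sec:setting} gathers the tools. Section~\ref{sec:list} produces the list, Section~\ref{sec:value} extracts $v$ from it, and Section~\ref{sec:full} gives the PSMT protocol and its cost. The lower bound is proved in Section~\ref{sec:lower}.

\section{Setting and Techniques}\label{sec:setting}

\subsection{The Model and the Parameters}

Let $n=2t+1$ with $t\geq1$, and write $[n]=\{1,\ldots,n\}$. Eve controls a fixed set $T\subset[n]$ of $t$ channels, and $H=[n]\setminus T$ is the set of the $t+1$ honest channels. Bob sends in the first round and Alice in the second. Each message has a length fixed by the protocol, and a missing or malformed message is read as a default one. The parties can draw uniform elements of finite sets, hence toss coins of any rational bias. To \emph{broadcast} a string is to send it on every channel, so that a majority vote recovers it.

A randomized adversary is a mixture of deterministic ones, so in security proofs we take Eve to be deterministic. An \emph{attack} consists of the set $T$, the data that Bob sends on $T$, and the data that Eve substitutes for it. Probabilities ``for a given attack'' are conditional on that data having been sent on $T$. A tilde marks the received version of an object.

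Our constructions assume that $n$ exceeds a suitable absolute constant. Let $q$ be the power of two with $n<q\leq 2n$, and let $r=\Theta(\log n)$ be the least integer with $t(2/3)^r<1$. Put
\[
u=\left\lceil (nr^2)^{2/3}\right\rceil,\qquad d=ur,\qquad k=36u,\qquad m=\left\lceil\sqrt{12u}\,\right\rceil,\qquad L=q^{5d},
\]
\[
\delta_0=q^{-5n},\qquad \delta=1-(1-\delta_0)^r,\qquad \varepsilon=2q^{-7d}.
\]
We will use the inequalities
\begin{equation}\label{eq:params}
mu\geq u^{3/2}\geq nr^2,\qquad d\leq n,\qquad \delta\leq q^{-4n}.
\end{equation}

\subsection{Interleaved Reed--Solomon Codes}

A \emph{word} is an element of $(\F_q^k)^n$, and its weight is the number of its $n$ entries that are non-zero. Fix distinct non-zero $\omega_1,\ldots,\omega_n\in\F_q$. The code $\cC$ consists of the words $\x=(f(\omega_1),\ldots,f(\omega_n))$, where $f$ is a polynomial of degree at most $t$ with coefficients in $\F_q^k$. The \emph{value} of $\x$ is $\val(\x)=f(0)$. This is Shamir's scheme~\cite{Shamir}: any $t$ entries of a random codeword of given value are uniform, and together with the value they determine the codeword.

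A subset of $[n]$ of size $t+1$ is called \emph{basic}. For a word $\y$ and a basic set $I$, let $\y[I]$ be the codeword that agrees with $\y$ on $I$, and let $\Ag(\y,I)$ be the set of all positions where the two agree. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
\val(\y[I])=\sum_{l\in I}\lambda_{I,l}\,\y_l
\end{equation}
for scalars $\lambda_{I,l}\in\F_q$ that do not depend on $\y$. We say that $\y$ is \emph{consistent} on a set $G$ if it agrees on $G$ with some codeword. Consistency, the word $\y-\y[I]$ and the set $\Ag(\y,I)$ depend only on the coset $\y+\cC$.

The next lemma is a form of the proximity test for interleaved codes of Ames et al.~\cite{Ligero}, whose version for a third of the minimum distance is credited to Roth and Z\'emor. We include a proof.

\begin{lemma}\label{lem:comb}
Let $\y^{(0)},\ldots,\y^{(r)}$ be words, let $G\subseteq[n]$ and put $g=|G|-t-1$. For $c\in\F_q^r$ write $\y^c=\y^{(0)}+\sum_{b=1}^r c_b\y^{(b)}$. There is a vector $c$ with the following property: if $G'\subseteq G$, $|G\setminus G'|\leq g/3$ and $\y^c$ is consistent on $G'$, then $\y^{(1)},\ldots,\y^{(r)}$ are all consistent on $G'$.
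\end{lemma}

\begin{proof}
If $g\leq0$, every word is consistent on $G$. Otherwise restrict all words to $G$, where the code has minimum distance $g+1$. If some $\y^c$ is at distance more than $g/3$ from the code, this $c$ has the property vacuously. So assume that every $\y^c$ is the sum of a codeword and a word $\e^c$ of weight at most $g/3$, which is then unique. Choose $c$ so that $\e^c$ has the largest weight, and let $B$ be its support.

Let $c'\in\F_q^r$ and $\lambda\in\F_q$. The words $(1-\lambda)\e^c+\lambda\e^{c'}$ and $\e^{(1-\lambda)c+\lambda c'}$ differ by a codeword of weight at most $g$, so they are equal. At a position where $\e^c$ or $\e^{c'}$ is non-zero, the first word vanishes for at most one $\lambda$. As $q>n$, for some $\lambda$ its support is the union of the two supports. By maximality, $\e^{c'}$ is supported in $B$.

Thus every $\y^{c'}$ is consistent on $G\setminus B$. Taking differences, so are $\y^{(1)},\ldots,\y^{(r)}$. Finally, a set $G'$ as in the statement is contained in $G\setminus B$, by the uniqueness of $\e^c$.
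\end{proof}

\subsection{Authentication along a Sparse Graph}

The following graph specifies which channels authenticate which. Loops are allowed.

\begin{lemma}\label{lem:graph}
There is a set of directed edges $E\subseteq[n]\times[n]$, with all in-degrees and out-degrees at most $D=48n\ln(n)/u$, such that $|E\cap(A\times B)|\geq u$ whenever $|A|,|B|\geq u$.
\end{lemma}

\begin{proof}
Include each pair independently with probability $24\ln(n)/u$. For $|A|=|B|=u$, the number of edges in $A\times B$ has mean $24u\ln n$. By the Chernoff bound, it is below half its mean with probability at most $n^{-3u}$, and there are at most $n^{2u}$ pairs $(A,B)$. Each of the $2n$ degrees has mean $D/2$ and exceeds $D$ with probability at most $e^{-D/6}$. The sum of all these probabilities tends to zero.
\end{proof}

An entry of a word has $k$ symbols, but we can only afford keys of about $\sqrt k$ symbols. We use rank-metric codes. By Delsarte~\cite{Delsarte} and Gabidulin~\cite{Gabidulin}, for $1\leq \rho\leq s$ there is a linear space of $s\times s$ matrices over $\F_q$, of dimension $s(s-\rho+1)$, whose non-zero members have rank at least $\rho$. Take $s=3m$ and $\rho=2m+1$. Since $3m^2\geq k$, we can fix a linear map
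\[
\Gamma:\F_q^k\longrightarrow\F_q^{3m\times3m}
\]
such that $\Gamma(y)$ has rank at least $2m$ for every $y\neq0$. An entry $y$ will be authenticated by the product $\Gamma(y)\alpha$, where $\alpha$ is a random key. Alice will compress this product so that almost all forgeries succeed with exactly the same probability. The next lemma supplies the compression.

\begin{lemma}\label{lem:proj}
For every word $\y$ there are matrices $\Psi_1,\ldots,\Psi_n\in\F_q^{m\times3m}$ such that, for every basic set $I$, there are fewer than $u$ positions $l\notin\Ag(\y,I)$ at which $\Psi_l\,\Gamma(\y_l-\y[I]_l)$ has rank less than $m$.
\end{lemma}

\begin{proof}
Choose the $\Psi_l$ uniformly and independently. Fix $I$ and $l\notin\Ag(\y,I)$. A given non-zero row vector of $\F_q^m$ annihilates $\Psi_l\,\Gamma(\y_l-\y[I]_l)$ with probability at most $q^{-2m}$. So this matrix has rank less than $m$ with probability at most $q^{-m}$. Summing over $I$ and over sets of $u$ positions, the choice fails with probability at most $4^nq^{-mu}$, which is less than $1$ by~\eqref{eq:params}.
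\end{proof}

\subsection{Exact Cancellation}

We will twice use the classical fact that the $N$-th finite difference of a polynomial of degree less than $N$ is zero.

\begin{lemma}\label{lem:diff}
Let $N\geq1$ and $0<\theta<1$. For integers $x\geq0$ define
\[
h_{N,\theta}(x)=\left(1-\frac1\theta\right)^{x}\;\prod_{i=1}^{N-1}\left(1-\frac xi\right).
\]
Then $h_{N,\theta}(0)=1$, $h_{N,\theta}(x)=0$ for $0<x<N$, and $|h_{N,\theta}(x)|\leq(2(1-\theta)/\theta)^x$. If $X$ is binomial with parameters $(N,\theta)$, then $\Ex\,h_{N,\theta}(j+X)=0$ for every integer $j\geq0$.
\end{lemma}

\begin{proof}
Call the product $Q(x)$. For $x\geq1$ we have $|Q(x)|=\binom{x-1}{N-1}\leq2^x$, and the first three claims follow. The expectation equals
\[
\left(1-\frac1\theta\right)^j(1-\theta)^N\sum_{x=0}^N(-1)^x\binom Nx Q(j+x),
\]
which vanishes because $Q$ has degree $N-1$.
\end{proof}

The first application is a rule for giving up. Alice will be obliged to give up on certain test results, whose probability she does not know. The lemma lets her give up on other results too, in such a way that the total probability is a known constant.

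\begin{lemma}\label{lem:coin}
For every family $\cB$ of subsets of $E$ there is a function $\Phi_\cB:2^E\to[0,1]\cap\mathbb{Q}$, equal to $1$ on $\cB$, with the following property. Let $\Lambda\subseteq E$ be any set such that $|\Lambda\cap B|\geq u$ for all $B\in\cB$. Let $P\subseteq E$ be a random set such that $P\setminus\Lambda$ is fixed and the edges of $\Lambda$ belong to $P$ independently with probability $q^{-m}$. Then $\Ex\,\Phi_\cB(P)=\delta_0$.
\end{lemma}

\begin{proof}
Let $h=h_{u,\theta}$ with $\theta=1-q^{-m}$. For $B\in\cB$ put
\[
g_B(P)=\one[P\subseteq B]\;h(|B\setminus P|).
\]
Choose $u$ edges of $\Lambda\cap B$ and condition on the status of all other edges. The indicator is then fixed, and $|B\setminus P|$ is a constant plus a binomial variable with parameters $(u,\theta)$. Hence $\Ex\,g_B(P)=0$ by Lemma~\ref{lem:diff}, whatever $\Lambda$ is.

We have $g_B(B)=1$. Any set $P$ has at most $n^{2x}$ supersets with $x$ more edges, so by~\eqref{eq:params},
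\begin{equation}\label{eq:offdiag}
\sum_{B\in\cB,\ B\neq P}|g_B(P)|\leq\sum_{x\geq u}\left(4n^2q^{-m}\right)^x\leq2q^{(3-m)u}\leq\frac{\delta_0}2 .
\end{equation}
The matrix $(g_B(P))_{P,B\in\cB}$ therefore differs from the identity by a matrix whose absolute row sums are at most $1/2$. It follows that the system
\[
\sum_{B\in\cB}a_B\,g_B(P)=1-\delta_0\qquad(P\in\cB)
\]
has a unique solution, which is rational and satisfies $|a_B|\leq2$. Define $\Phi_\cB=\delta_0+\sum_Ba_Bg_B$. This function does not depend on $\Lambda$, equals $1$ on $\cB$, and has mean $\delta_0$. Outside $\cB$ it lies in $[0,2\delta_0]$ by~\eqref{eq:offdiag}.
\end{proof}

\section{A First Protocol: Transmitting a List}\label{sec:list}

This section and the next concern the first round only. Alice will test all the edges of $E$ and obtain the set $P$ of those that pass. A basic set can be the honest one only if all its internal edges pass. The following notion summarizes where such sets can lie.

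\begin{definition}
Let $\y$ be a word and $P\subseteq E$. A basic set $J$ is a \emph{guide} for $(\y,P)$ if every basic set $I$ with $E\cap(I\times I)\subseteq P$ satisfies
\[
|I\cap J|<u\qquad\text{or}\qquad|I\setminus\Ag(\y,J)|<2u .
\]
\end{definition}

When several objects have a required property, Alice takes the first in some fixed order. Her choice of a vector in Lemma~\ref{lem:comb}, of matrices in Lemma~\ref{lem:proj}, or of a guide then depends on the words involved only through their cosets. The stages below are local computations and involve no communication.

\begin{framed}
\begin{protocol}\label{prot:list}
Bob's input is $\kappa=(\kappa^{(1)},\ldots,\kappa^{(r)})\in(\F_q^k)^r$. Alice outputs either $\bot$ or a subset $\cK$ of $(\F_q^k)^r$. Bob's random choices are uniform and independent.

\begin{itemize}
\item[I.] Bob draws codewords $\x^{(1)},\ldots,\x^{(r)}$ with $\val(\x^{(b)})=\kappa^{(b)}$, and unconstrained codewords $\w^{(1)},\ldots,\w^{(r)}$. He sends the $l$-th entry of each on channel $l$.

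For each $i\in[r]$ and each edge $(j,l)\in E$, he draws a fresh key $\alpha\in\F_q^{3m}$ and fresh pads $\pi_0,\ldots,\pi_r\in\F_q^{3m}$. He computes the checks
\[
\sigma_0=\Gamma(\w^{(i)}_l)\alpha+\pi_0,\qquad\sigma_b=\Gamma(\x^{(b)}_l)\alpha+\pi_b\quad(1\leq b\leq r).
\]
He sends the key and the checks on channel $j$, and the pads on channel $l$.

\item[II.] Alice sets $G_0=[n]$ and performs the following stage for $i=1,\ldots,r$.
\begin{itemize}
\item[(i)] She applies Lemma~\ref{lem:comb} to $\tilde\w^{(i)},\tilde\x^{(1)},\ldots,\tilde\x^{(r)}$ and $G_{i-1}$, obtaining $c$. She sets $c_0=1$ and $\tilde\z=\tilde\w^{(i)}+\sum_{b=1}^rc_b\tilde\x^{(b)}$. She applies Lemma~\ref{lem:proj} to $\tilde\z$, obtaining $\Psi_1,\ldots,\Psi_n$.

\item[(ii)] She computes the set $P_i$ of the edges $(j,l)$ whose key, pads and checks for stage $i$ satisfy
\[
\Psi_l\Big(\Gamma(\tilde\z_l)\tilde\alpha+\sum_{b=0}^rc_b(\tilde\pi_b-\tilde\sigma_b)\Big)=0 .
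\]

\item[(iii)] Let $\cB_i$ be the family of all $P\subseteq E$ for which $(\tilde\z,P)$ has no guide. With probability $\Phi_{\cB_i}(P_i)$ she outputs $\bot$ and stops. Otherwise $P_i\notin\cB_i$. She then takes a guide $J_i$ for $(\tilde\z,P_i)$ and sets $G_i=G_{i-1}\cap\Ag(\tilde\z,J_i)$.
\end{itemize}

\item[III.] Let $\cF$ be the family of the basic sets $I$ such that $|I\cap J_i|<u$ for some $i$, or $|I\setminus G_r|\leq2d$. Alice outputs
\[
\cK=\left\{\big(\val(\tilde\x^{(1)}[I]),\ldots,\val(\tilde\x^{(r)}[I])\big):\ I\in\cF\right\}.
\]
\end{itemize}
\end{protocol}
\end{framed}

We begin with the properties that hold in every execution.

\begin{prop}\label{prop:size}
Whenever Alice outputs a set $\cK$, we have $\kappa\in\cK$ and $|\cK|\leq L$.
\end{prop}

\begin{proof}
Edges inside $H$ always pass. By the definition of a guide, either $|H\cap J_i|<u$ for some $i$, or each stage removes fewer than $2u$ elements of $H$, in which case $|H\setminus G_r|\leq2ur=2d$. So $H\in\cF$, and $\kappa\in\cK$.

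Next we show by induction that, unless all the $\tilde\x^{(b)}$ are consistent on $G_i$,
\[
1\leq|G_i|-t-1\leq t(2/3)^i .
\]
The left inequality holds because every word is consistent on a set of size at most $t+1$. The right one is clear for $i=0$. For $i\geq1$, if the $\tilde\x^{(b)}$ are not all consistent on $G_i$, then the same is true on $G_{i-1}$. The word $\tilde\z$ of stage $i$ is consistent on $G_i$, so Lemma~\ref{lem:comb} gives $|G_{i-1}\setminus G_i|>(|G_{i-1}|-t-1)/3$. This completes the induction. By the choice of $r$, all the $\tilde\x^{(b)}$ are consistent on $G_r$.

Write $\tilde\x^{(b)}$ as a codeword plus a word $\mathbf f^{(b)}$ that vanishes on $G_r$, and put $f_l=(\mathbf f^{(1)}_l,\ldots,\mathbf f^{(r)}_l)$. By~\eqref{eq:lagrange}, the element of $\cK$ given by $I$ is a fixed vector plus $\sum_{l\in I\setminus G_r}\lambda_{I,l}f_l$. The sets with $|I\setminus G_r|\leq2d$ thus contribute at most $(nq)^{2d}$ elements.

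A basic set $I$ is determined by $I\cap J_i$ and $[n]\setminus(I\cup J_i)$, and the second set has one element fewer than the first. So at most $n^{2u}$ basic sets satisfy $|I\cap J_i|<u$. Altogether $|\cK|\leq(nq)^{2d}+rn^{2u}\leq L$.
\end{proof}

We turn to the distribution of the output.

\begin{prop}\label{prop:law}
In Protocol~\ref{prot:list}:
\begin{itemize}
\item[(a)] the distribution of the data sent on $T$ does not depend on $\kappa$;
\item[(b)] for a given attack, the variable equal to $\bot$ if Alice outputs $\bot$, and to the translate $\cK-\kappa$ otherwise, has a distribution that does not depend on $\kappa$;
\item[(c)] for every attack and every $\kappa$, Alice outputs $\bot$ with probability exactly $\delta$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $\kappa$. Let $\mu_i=\val(\w^{(i)})$, and let $A_i$ be the collection of the keys of stage $i$ that are sent on honest channels.

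\smallskip
(a) The entries of codewords, the keys and the pads sent on $T$, together with all the $\mu_i$ and $A_i$, are uniform and independent. The checks of edges in $T\times T$ are functions of the entries, keys and pads sent on $T$. The checks of edges in $T\times H$ are uniform and independent of all the above, as each has its own pad on an honest channel. This proves (a). It also shows that, for a given attack, $\mu_1,\ldots,\mu_r,A_1,\ldots,A_r$ are uniform and independent.

\smallskip
(b) Fix an attack. This fixes the difference between the received and sent versions of every object, and hence the coset of every received word. Suppose that Alice reaches stage $i$, and call $(P_1,\ldots,P_{i-1})$ the \emph{history}. The attack and the history determine $G_{i-1}$, $c$, the $\Psi_l$ and $\cB_i$, without reference to $\kappa$. Put
\[
\z=\w^{(i)}+\sum_{b=1}^rc_b\x^{(b)},\qquad\e=\tilde\z-\z,\qquad\nu_i=\val(\z)=\mu_i+\sum_{b=1}^rc_b\kappa^{(b)} .
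\]
The attack and the history also determine $\e$ and the entries of $\z$ on $T$. Together with $\nu_i$, they therefore determine $\z$.

On an edge $(j,l)$ we have $\sum_{b=0}^rc_b(\sigma_b-\pi_b)=\Gamma(\z_l)\alpha$. The test of step II-(ii) can thus be written
\begin{equation}\label{eq:test}
\Psi_l\big(\Gamma(\z_l)(\tilde\alpha-\alpha)+\Gamma(\e_l)\tilde\alpha+\Delta\big)=0,
\end{equation}
where $\Delta=\sum_{b=0}^rc_b\big((\tilde\pi_b-\pi_b)-(\tilde\sigma_b-\sigma_b)\big)$ is determined by the attack and the history. If $j\in T$, then $\alpha$ and $\tilde\alpha$ are part of the attack. If $j\in H$, then $\tilde\alpha=\alpha$ is part of $A_i$. Hence $P_i$ is a function of the attack, the history, $\nu_i$ and $A_i$, and this function does not involve $\kappa$.

By induction, for our fixed $\kappa$ and attack, the course of the first $i-1$ stages depends only on the pairs $(\mu_{i'},A_{i'})$ with $i'<i$ and on Alice's coins. So, given that stage $i$ is reached with a certain history, $\mu_i$ and $A_i$ are still uniform and independent. The same then holds for $\nu_i$ and $A_i$. It follows that the joint distribution of the sets $P_i$ and of Alice's decisions to stop does not depend on $\kappa$. Finally, the attack and the $P_i$ determine $\cF$, and
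\[
\val(\tilde\x^{(b)}[I])-\kappa^{(b)}=\val\big((\tilde\x^{(b)}-\x^{(b)})[I]\big)
\]
depends only on $I$ and the attack. This proves (b).

\smallskip
(c) Condition on reaching stage $i$ with a given history. Let $\Lambda$ be the set of the edges $(j,l)$ such that $j\in H$ and $\Psi_l\Gamma(\e_l)$ has rank $m$. Condition further on $\nu_i$ and on the stage-$i$ keys of the edges outside $\Lambda$. By~\eqref{eq:test}, the set $P_i\setminus\Lambda$ is now fixed. An edge of $\Lambda$ passes when $\Psi_l\Gamma(\e_l)\alpha=-\Psi_l\Delta$, and these events are independent, each of probability $q^{-m}$.

Let $B\in\cB_i$. Then in particular $H$ is not a guide for $(\tilde\z,B)$. Since $\tilde\z[H]=\z$, there is a basic set $I$ with $E\cap(I\times I)\subseteq B$ that contains at least $u$ honest channels and at least $2u$ positions with $\e_l\neq0$. By Lemma~\ref{lem:proj}, applied with the basic set $H$, the matrix $\Psi_l\Gamma(\e_l)$ has rank $m$ for at least $u$ of these positions. Lemma~\ref{lem:graph} now gives $|\Lambda\cap B|\geq u$.

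Lemma~\ref{lem:coin} therefore applies, and Alice stops at stage $i$ with conditional probability exactly $\delta_0$. She completes all $r$ stages with probability $(1-\delta_0)^r=1-\delta$.
\end{proof}

\section{From a List to a Single Value}\label{sec:value}

Let $\K$ be the field with $q^{12d}$ elements. Since $kr=36d$, we may identify $(\F_q^k)^r$ with $\K^3$ as a vector space over $\F_q$. We use the AMD code of~\cite{AMD}: a triple is \emph{valid} if it has the form
\[
\mathrm{Enc}(v,\rho)=(v,\ \rho,\ \rho^3+v\rho).
\]
For $v\in\K$ and a set $\cD\subseteq\K^3$ containing $0$, let $\varphi(v,\cD)$ be the fraction of the $\rho\in\K$ for which $\mathrm{Enc}(v,\rho)+\cD$ contains exactly one valid triple.

\begin{lemma}\label{lem:amd}
If $|\cD|\leq L$, then $\varphi(v,\cD)\geq1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $(a,b,c)\neq0$. In characteristic two, $\mathrm{Enc}(v,\rho)+(a,b,c)$ is valid exactly when
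\[
b\rho^2+(b^2+a)\rho+b^3+(v+a)b+c=0 .
\]
This is a non-zero polynomial in $\rho$, so it has at most two roots. Hence $1-\varphi(v,\cD)\leq2L/|\K|=\varepsilon$.
\end{proof}

The probability that only one candidate is valid depends on the attack. When this happens, however, Alice knows enough to compute how likely it was, and she can correct for it.

\begin{framed}
\begin{protocol}\label{prot:value}
Bob's input is $v\in\K$. Alice either \emph{fails}, or obtains a list $\cV\subseteq\K$. In the latter case she is either \emph{undecided} or \emph{certain}.
\begin{itemize}
\item[I.] Bob draws $\rho\in\K$ uniformly, and Protocol~\ref{prot:list} is run on $\kappa=\mathrm{Enc}(v,\rho)$.
\item[II.] If the output is $\bot$, Alice fails. Otherwise $\cV$ is the set of the first components of the triples in $\cK$.
\item[III.] If $\cK$ contains exactly one valid triple $\hat\kappa$, with first component $\hat v$, then with probability $(1-\varepsilon)/\varphi(\hat v,\cK-\hat\kappa)$ she declares herself certain of $\hat v$. In all other cases she is undecided.
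\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:value}
In Protocol~\ref{prot:value}, the distribution of the data sent on $T$ does not depend on $v$. If Alice does not fail, then $v\in\cV$ and $|\cV|\leq L$. If she is certain, then $\hat v=v$. For every $v$ and every attack, she fails with probability $\delta$, and conditionally on obtaining any particular list $\cV$ she is undecided with probability $\varepsilon$.
\end{prop}

\begin{proof}
The triple $\kappa$ is valid and lies in $\cK$, so in step III we have $\hat\kappa=\kappa$. The probability used in that step is at most $1$ by Lemma~\ref{lem:amd}. All claims but the last now follow from Propositions~\ref{prop:size} and~\ref{prop:law}.

Fix $v$ and an attack. By Proposition~\ref{prop:law}(a), $\rho$ is uniform. By Proposition~\ref{prop:law}(b), it remains uniform when we also condition on Alice not failing and on the set $\cD=\cK-\kappa$. Under this conditioning she is certain with probability
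\[
\varphi(v,\cD)\cdot\frac{1-\varepsilon}{\varphi(v,\cD)}=1-\varepsilon .
\]
The last claim follows because $\cV$ is a function of $v$ and $\cD$.
\end{proof}

\section{The Complete Protocol}\label{sec:full}

The secret is an element of $S=\F_q^d$. We set
\[
h=h_{t+1,\,1/(n+1)},\qquad M=(2n)^n,\qquad\varepsilon'=(1-\delta)\varepsilon,\qquad\gamma=(1-\delta)(1-\varepsilon).
\]
Thus $\delta$, $\varepsilon'$ and $\gamma$ are the probabilities that Alice fails, is undecided and is certain. By Lemma~\ref{lem:diff}, $|h(x)|\leq M$ for $0\leq x\leq n$.

\begin{framed}
\begin{protocol}\label{prot:full}
Alice's input is a secret $s\in S$.
\begin{itemize}
\item[I.] Bob draws, uniformly and independently, $\beta_0,\beta\in S$, an index $\xi\in\{0,\ldots,L\}$ and tags $\tau_1,\ldots,\tau_n\in\{0,\ldots,n\}$. Let $N_a$ be the number of tags equal to $a$, and let $a^*$ be the smallest value that maximizes $N_a$. He sends $\tau_j$ on channel $j$. He also runs Protocol~\ref{prot:value} on
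\[
v=(\beta_0,\beta,\xi,a^*,N_{a^*}),
\]
encoded in $\K$ by a fixed injection.

His choices attach a \emph{mask} to each of the following \emph{labels}:
\begin{itemize}
\item[-] the label $0$ has mask $\beta_0$;
\item[-] for $0\leq\zeta\leq L$, the label $(1,\zeta)$ has mask $\beta$ if $\zeta=\xi$, and $0$ otherwise;
\item[-] for $0\leq a\leq n$, the label $(2,a)$ has mask $\beta$ if $N_a\geq t+1$, and $0$ otherwise.
\end{itemize}

\item[II.] Let $\tilde N_a$ be the number of received tags equal to $a$, and let $a_0$ be the smallest value with $\tilde N_{a_0}=0$. If Alice has a list $\cV$, let $\zeta_0$ be the smallest index that is not the third component of any tuple encoded in $\cV$. She selects a label as follows.
\begin{itemize}
\item[(i)] If she fails, she selects $(2,a_0)$, whose mask is $0$.
\item[(ii)] If she is undecided, she selects $(1,\zeta_0)$, whose mask is $0$.
\item[(iii)] If she is certain, she selects each label in the table with probability equal to its weight divided by $\gamma$, and the label $0$ with the remaining probability.
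\end{itemize}
\[
\begin{array}{l|l|l}
\text{label}&\text{condition}&\text{weight}\\ \hline
(1,\zeta)&\zeta\notin\{\zeta_0,\xi\}&\varepsilon'\\
(1,\xi)&\beta\neq0&\varepsilon'L|S|\\
(2,a)&\tilde N_a=0,\ a\neq a_0&\delta\\
(2,a^*)&N_{a^*}\geq\tilde N_{a^*}\geq t+1&\delta|S|\big(M+h(\tilde N_{a^*})\one[\beta=0]\big)
\end{array}
\]
She broadcasts the label, and the sum of $s$ and the mask of that label.

\item[III.] Bob computes the mask of the label and subtracts it.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:full}
Protocol~\ref{prot:full} is well defined, perfectly reliable and perfectly private.
\end{prop}

\begin{proof}
There are at most $q^{2d}(L+1)(n+1)^2\leq|\K|$ tuples $v$, so the injection exists. The value $a_0$ exists because there are $n$ tags and $n+1$ values, and $\zeta_0$ exists because $|\cV|\leq L$. The weights are non-negative. Since $M\leq q^{2n}$, \eqref{eq:params} shows that their sum is at most
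\[
2\varepsilon L|S|+\delta\,(n+2|S|M)\leq4q^{-d}+3q^{-n}<\gamma .
\]
So step II-(iii) defines a probability distribution.

\smallskip
\emph{Reliability.} No honest channel carries the tag $a_0$, so $N_{a_0}\leq t$ and the mask of $(2,a_0)$ is indeed zero. Since $v\in\cV$, we have $\zeta_0\neq\xi$, and the mask of $(1,\zeta_0)$ is zero too. When Alice is certain she knows $v$. This determines every mask, because $N_a\geq t+1$ is only possible for $a=a^*$. In all cases she uses the same mask as Bob, and Eve cannot disturb the broadcast.

\smallskip
\emph{Privacy.} The first round does not involve $s$. It is therefore enough to fix an attack and to prove, for every label, that
\begin{equation}\label{eq:goal}
\Pr[\text{this label is selected and its mask is }g]\quad\text{does not depend on }g\in S .
\end{equation}
Indeed, the selection does not involve $s$, so~\eqref{eq:goal} says that $s$ is one-time padded with a mask that is uniform given the attack and the label.

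Let $\Omega$ consist of $\beta_0,\beta,\xi$ and the tags on $H$. What Eve sees of Protocol~\ref{prot:value} has the same distribution for all $v$. Hence, for the given attack, the components of $\Omega$ are uniform and independent. Fixing $\Omega$ fixes $v$ and all the $N_a$ and $\tilde N_a$, and Proposition~\ref{prop:value} then applies. We treat the three kinds of label in turn.

\begin{itemize}
\item \emph{The label $(1,\zeta)$.} Suppose that $\xi\neq\zeta$, and condition on a list $\cV$. If $\zeta=\zeta_0$, the label is selected when Alice is undecided, which has probability $\varepsilon$. If $\zeta\neq\zeta_0$, it is selected with probability $(1-\varepsilon)\varepsilon'/\gamma$, which is again $\varepsilon$. If instead $\xi=\zeta$, only the second line of the table contributes. So
\begin{equation}\label{eq:one}
\Pr[(1,\zeta)\mid\Omega]=\varepsilon'\,\one[\xi\neq\zeta]+\varepsilon'L|S|\,\one[\xi=\zeta,\ \beta\neq0].
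\end{equation}
Average over $\xi$ and $\beta$. The first term gives probability $\varepsilon'L/(L+1)$ to the mask $0$. The second gives the same probability to each non-zero mask. This proves~\eqref{eq:goal}.

\item \emph{The label $(2,a)$.} Write $N=N_a$ and $\tilde N=\tilde N_a$, and let $Z$ be the event $N\geq\tilde N\geq t+1$. If $\tilde N=0$, the label is selected with probability $\delta$, through step II-(i) when $a=a_0$ and through the table otherwise. So
\begin{equation}\label{eq:two}
\Pr[(2,a)\mid\Omega]=\delta\,\one[\tilde N=0]+\delta|S|\,\one[Z]\,\big(M+h(\tilde N)\one[\beta=0]\big).
\end{equation}
The mask is $0$ when $\tilde N=0$, and it is $\beta$ on $Z$. Averaging over $\Omega$, the probability in~\eqref{eq:goal} equals
\[
\delta M\Pr[Z]+\delta\,\one[g=0]\;\Ex\Big[\one[\tilde N=0]+\one[Z]\,h(\tilde N)\Big].
\]
Since $h(0)=1$ and $h$ vanishes on $1,\ldots,t$, the quantity inside the expectation is $\one[N\geq\tilde N]\,h(\tilde N)$. The difference $N-\tilde N$ is fixed by the attack, so the indicator is a constant. Moreover $\tilde N$ is a constant plus the number of honest tags equal to $a$, which is binomial with parameters $(t+1,1/(n+1))$. By Lemma~\ref{lem:diff} the expectation is zero, and~\eqref{eq:goal} holds.

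\item \emph{The label $0$.} Its probability given $\Omega$ is one minus the sum of~\eqref{eq:one} and~\eqref{eq:two} over all $\zeta$ and $a$. This does not depend on $\beta_0$, which is uniform and independent of the rest of $\Omega$. Again~\eqref{eq:goal} holds.\qedhere
\end{itemize}
\end{proof}

It remains to count the transmitted bits.

\begin{thm}\label{thm:main}
For every $n=2t+1\geq3$ and every $\ell\geq1$, there is a perfectly private and perfectly reliable two-round protocol, with computationally unbounded parties, that transmits an $\ell$-bit secret over $n$ channels of which $t$ are corrupted, and that always sends
\[
O\left(n\ell+n^{5/3}\log^{10/3}n\right)
\]
bits. The implied constant is absolute.
\end{thm}

\begin{proof}
For bounded $n$, the protocol of~\cite{SZ} has cost $O(\ell)$. For large $n$, we count the symbols of $\F_q$ that one channel carries in Protocol~\ref{prot:full}.
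\begin{itemize}
\item The tag and the entries of the $2r$ codewords take $1+2rk=O(d)$ symbols.
\item The keys, checks and pads take at most $rD\cdot3m(2r+3)$ symbols. We have $D=O(nr/u)$ and $m=O(\sqrt u)$, so this is $O(nr^3/\sqrt u)$. By~\eqref{eq:params} it is $O(ur)=O(d)$.
\item The label and the masked secret take $O(d)$ symbols.
\end{itemize}
The protocol thus sends $O(n\ell_0)$ bits for a secret of
\[
\ell_0=d\log_2q=\Theta\left(n^{2/3}\log^{10/3}n\right)
\]
bits.

For an $\ell$-bit secret, pad it and run $\lceil\ell/\ell_0\rceil$ independent copies in parallel. Reliability is immediate. For privacy, condition on Eve's first-round view of all the copies. This fixes an attack on each copy and leaves the copies independent. By~\eqref{eq:goal}, the masks are then uniform and independent given the labels. The total cost is $O(n\ell+n\ell_0)$.
\end{proof}

With $\ell=1$ we obtain the communication complexity $O(n^{5/3}\log^{10/3}n)$. With $\ell\geq\ell_0$ we obtain the transmission rate $O(n)$.

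\section{A Lower Bound for Independent First Rounds}\label{sec:lower}

In our first round, the two ends of an edge carry correlated data. We now show that some dependence among $t+1$ channels is unavoidable in a subquadratic protocol.

\begin{thm}\label{thm:lower}
Consider a two-round PSMT protocol for a one-bit secret with $n=2t+1\geq3$, in which Bob first sends $X_j$ on channel $j$. Suppose that any $t+1$ of the variables $X_1,\ldots,X_n$ are mutually independent. Then on each channel, Alice's reply takes at least $2^{t/4-1}$ values. In particular, the protocol sends at least $n(t/4-1)$ bits.
\end{thm}

\begin{proof}
Fix a channel $i$ and a possible value $c$ of $X_i$. Let $Y=(Y_j)_{j\neq i}$ have independent components, with $Y_j$ distributed as $X_j$. An adversary holding $i$ and $t-1$ other channels can make Alice's input distributed as $(c,Y)$: she writes $c$ on channel $i$ and fresh samples on her other channels. She sees the reply on channel $i$, so by privacy the distribution of this reply does not depend on the secret.

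Take a value $R$ of this reply, of probability $\mu>0$. It suffices to show that $\mu\leq2^{1-t/4}$. For $s\in\{0,1\}$, let $f_s(y)$ be the probability that Alice replies $R$ on channel $i$ when she receives $(c,y)$ and her secret is $s$. Then $\Ex f_s(Y)=\mu$ and $\|f_s\|^2\leq\mu$, where norms are $L^2$ norms for the distribution of $Y$.

Split $[n]\setminus\{i\}$ into sets $A$ and $B$ of size $t$, and put $F=\Ex[f_0(Y)\mid Y_A]$ and $G=\Ex[f_1(Y)\mid Y_B]$. We claim that
\begin{equation}\label{eq:disjoint}
F(x_A)\,G(x_B)=0
\end{equation}
for every possible first message $x$ with $x_i=c$. If $F(x_A)>0$, an adversary holding $B$ can alter $x$ so that Alice, with secret $0$, may send a reply $R^0$ with $R^0_i=R$. If $G(x_B)>0$, an adversary holding $A$ can likewise obtain, for the secret $1$, a reply $R^1$ with $R^1_i=R$. Both adversaries can then deliver $(R^0_A,R,R^1_B)$ to Bob. He has the same view for two different secrets, which contradicts reliability.

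We now use the Efron--Stein decomposition~\cite{ES}. It writes $f_s=\sum_Uf_{s,U}$, where $U$ ranges over the subsets of $[n]\setminus\{i\}$, the term $f_{s,U}$ depends only on $Y_U$, the terms are pairwise orthogonal, $f_{s,\emptyset}=\mu$, and $\Ex[f_s\mid Y_A]=\sum_{U\subseteq A}f_{s,U}$ for every $A$. Write $F=F'+F''$ and $G=G'+G''$, where $F'$ and $G'$ collect the terms with $|U|\leq t/2$.

Take the expectation of~\eqref{eq:disjoint} over Bob's message, conditioned on $X_i=c$. Under this conditioning, any $t$ of the other $X_j$ have the same joint distribution as the corresponding $Y_j$. Every term of $F'G'$ involves at most $t$ variables, so $\Ex[F'G']=\mu^2$. Functions of $X_A$ alone, or of $X_B$ alone, keep their norms. Since $FG=F'G'+F''G+F'G''$, the Cauchy--Schwarz inequality gives
\[
\mu^2\leq\|F''\|\,\|G\|+\|F'\|\,\|G''\|\leq\sqrt\mu\,\big(\|F''\|+\|G''\|\big).
\]
Finally, choose the partition uniformly. A set $U$ lies in $A$ with probability at most $2^{-|U|}$, so the average of $\|F''\|^2$ is at most $2^{-t/2}\mu$. The same holds for $G''$. Hence $\mu^2\leq2\cdot2^{-t/4}\mu$, as required.
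\end{proof}

The hypothesis holds whenever the first round consists of independent uniform codewords of MDS codes of dimension at least $t+1$, whatever their number and their alphabets. Among protocols of this kind, that of~\cite{SZ} is therefore optimal up to a factor $O(\log n)$.

\section{Concluding Remarks}\label{sec:conclusion}

The communication complexity of two-round PSMT with $n=2t+1$ is at most $n^{5/3+o(1)}$, although it is at least quadratic when the first round is $(t+1)$-wise independent.

We do not know whether the exponent $5/3$ is optimal. In our construction it comes from the following balance, in which logarithms are ignored. With $u$ bits per channel we can handle lists of size $2^u$. Two sets of $u$ channels then share about $u^3/n$ bits of authentication data, and this must exceed $n$ for failure to be rarer than a majority among the tags.

A second open question is whether subquadratic communication can be combined with polynomial-time computation. For the transmission rate, the corresponding step was the one from~\cite{Agarwal} to~\cite{KS}.

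\end{document}
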